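# LazyMem: Bounded Gradient Memory Costs a Factor of $d$ in Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

GradMA protects absent workers from forgetting by projecting the server's update onto constraints that they have reported. Its memory reduction strategy discards reports when there are too many, and its authors ask for a better one. We determine what the best strategy can achieve in the cross-device setting, where each report is a fresh draw from the population.

Suppose the update lies in $\mathbb R^d$ and may conflict with at most an $\varepsilon$ fraction of the workers. A server that stores everything needs $O(d/\varepsilon)$ reports. We give a strategy, LazyMem, that stores $\mathrm{poly}(d,\log(1/\varepsilon))$ reports and reads $O(d^2/\varepsilon)$, for arbitrary convex constraints. Our main result is that the extra factor of $d$ is unavoidable: every server with at most $1/(\varepsilon\,\mathrm{poly}(d))$ bits of memory needs $\tilde\Omega(d^2/\varepsilon)$ reports. The lower bound uses random halfspaces and one fixed cone. For $\varepsilon=2^{-d}$ and polynomial memory, halfspaces alone suffice. The same results give the sample complexity of convex scenario optimization with bounded memory, up to logarithmic factors.

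## 1. Introduction

In cross-device Federated Learning (FL) [2], the server sees only a few workers in each round, and an update that suits them may harm the others. GradMA [1] addresses this with an idea from continual learning [3]. The server stores an accumulated update $D[i]$ for each worker and replaces its momentum $p$ by the solution of a quadratic program (QP):

$$\min_q \|q-p\|^2\qquad \text{s.t.}\quad \langle q,D[i]\rangle\ge 0\ \text{ for all stored } i. \tag{1}$$

Each halfspace linearizes the requirement that a worker's loss should not increase. For a convex loss, the requirement itself defines a convex set of acceptable updates.

A large population does not fit in memory. GradMA therefore evicts entries according to participation counts, and leaves a more effective strategy as future work. There is reason to hope that a good strategy costs almost nothing. The solution of (1) is determined by at most $d$ constraints, however many have been reported, so a server with room for $d^{100}$ constraints might be expected to do as well as one that stores them all.

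We show that this hope is false and find the loss. Our contributions are the following.

- **A memory reduction strategy.** LazyMem reads each report once and stores $\mathrm{poly}(d,\log(1/\varepsilon))$ of them. It reproduces the output distribution of a full-memory server while reading $O(d)$ times as many reports.
- **A matching lower bound.** The factor of $d$ is necessary, up to logarithms, until the memory is within a $\mathrm{poly}(d)$ factor of holding the whole sample. The bound covers every use of memory, including eviction, averaging and sketching, and it allows unlimited computation.
- **The dependence on tolerance.** If constraints need only hold up to $\gamma\le d^{-10}$, the number of reports is $\tilde\Theta\big(\frac d\varepsilon\min\{d,\log\frac1\gamma\}\big)$. For halfspaces alone, which is exactly the form (1), we prove the lower bound $\tilde\Omega\big(\frac d\varepsilon\min\{d,\log\frac1\varepsilon\}\big)$.

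## 2. Related Work

**Memory in FL and Continual Learning.** MIFA [4] and FedVARP [5] use stored updates to estimate an average, while GEM [3] and GradMA use them as constraints. The convergence theorem of [1] assumes a bound on the projection error and does not depend on the memory size. Chen, Papadimitriou and Peng [6] prove memory lower bounds for tasks that arrive in a fixed order. Our difficulty arises even though the reports are independent and identically distributed.

**Scenario Optimization.** Solving a convex program on sampled constraints is the scenario approach of Calafiore and Campi [7]. With full memory it needs $\Theta(d/\varepsilon)$ samples in the worst case [7, 8]. Randomized cutting-plane methods such as [9] use little memory, but their sample size grows with the required precision. Learners that keep few examples go back to Floyd [10]. To our knowledge, no earlier lower bound separates arbitrary polynomial memory from full memory in scenario optimization.

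**Streaming Linear Programming.** Assadi, Karpov and Zhang [12] adapt Clarkson's algorithm [11] to multi-pass streams and prove lower bounds that are nearly tight in fixed dimension. Interior point methods give other pass bounds [13]. These algorithms reread a fixed input. LazyMem takes its reweighting from [11] and its implicit storage of weights from [12], and removes the need to reread. Our lower bound has the additional task of surviving the removal of any constraints of total probability $\varepsilon$.

**Memory Lower Bounds.** The memory–sample tradeoffs for parities [14] and regression [15] concern memory below $d^2$. Ours applies far above that size. Lemma B.4 is close in spirit to the random-query bounds of Raz and Zhan [16] and Dinur [17]. The construction also uses ideas from pointer chasing [18], sparse recovery with expanders [19], bit-test sketches [20] and list recovery [21].

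## 3. Preliminaries

Let $\mathcal F$ be a finite dictionary of closed convex subsets of $\mathbb R^d$, each containing $0$. It is known to the server, and a *report* is the $b$-bit name of one of its members. For example, $\mathcal F$ may consist of all halfspaces in (1) with entries of a given precision. The population is an unknown distribution $\mu$ on $\mathcal F$.

Fix a target $p$ with $\|p\|\le1$. For a collection $Y$ of reports, let $\mathrm{QP}(Y)$ be the point of their intersection nearest to $p$. Put $q^\star=\mathrm{QP}(\operatorname{supp}\mu)$. A direction $q$ is **$(\varepsilon,\gamma)$-safe** if

$$\|q-p\|\le\|q^\star-p\|+\gamma\qquad\text{and}\qquad \mu\{\mathcal C:\operatorname{dist}(q,\mathcal C)>\gamma\}\le\varepsilon .$$

We call $\mu\{\mathcal C:q\notin\mathcal C\}$ the *forgetting rate* of $q$.

An **$M$-bit server** reads $T$ independent reports from $\mu$, one at a time, and then outputs a direction. Between reports it retains at most $M$ bits. Its transitions and output may be arbitrary, randomized and time-dependent. In particular, a worker may compute any message from its report and the server's state. With $S$ active workers per round, $T$ reports take $T/S$ rounds.

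We use two standard facts [7, 11].

**(F1)** Every finite $Y$ has a *basis* $B\subseteq Y$ with $|B|\le d$ and $\mathrm{QP}(B)=\mathrm{QP}(Y)$. This is Helly's theorem applied to $Y$ and the open ball of radius $\|\mathrm{QP}(Y)-p\|$ about $p$. If $Y'\subseteq Y$ and $\mathrm{QP}(Y')\ne\mathrm{QP}(Y)$, then $\mathrm{QP}(Y')$ violates a member of $B$.

**(F2)** For $N$ independent reports $Y$, the expected forgetting rate of $\mathrm{QP}(Y)$ is at most $d/(N+1)$. Indeed, among $N+1$ reports, at most $d$ are violated by the solution for the others.

A strategy that ignores the content of reports cannot benefit from a long stream. If workers do not return, GradMA's strategy retains $m$ independent reports. Take $m\ge d\ge 2$ and $p=d^{-1/2}\mathbf 1$. Give each halfspace $\{q_j\le0\}$ probability $1/m$, and give the remaining probability to $\mathbb R^d$. The expected forgetting rate is then $\frac dm(1-\frac1m)^m\ge \frac d{4m}$ for every $T\ge m$.

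## 4. Proposed Approach: LazyMem

LazyMem solves the QP of a large *virtual sample* without ever drawing all of it. Imagine that each virtual report carries a uniform mark in $[0,\nu]$. The server stores those reports $\mathcal C$ whose mark is at most a level $h(\mathcal C)$. When it raises the levels, it generates the newly exposed part of the sample from fresh reports. This simulation is exact because a Poisson process is independent on disjoint regions.

> **Algorithm 1: LazyMem**
>
> 1. Set $\nu=20d/\varepsilon$, $R=d\lceil\log_2\nu\rceil$, $Y=\emptyset$ and $h\equiv0$. Call Raise$(h'\equiv1/R,\ 1/R)$.
> 2. Repeat for $d$ phases:
>    - **Inner steps.** Repeat $R$ times. Let $q=\mathrm{QP}(Y)$. Set $h'=\max\{h,\min\{2h,\nu/R\}\}$ on the sets violated by $q$, and $h'=h$ elsewhere. Call Raise$(h',\nu/R)$.
>    - **Outer step.** Let $q=\mathrm{QP}(Y)$. Set $h'=\nu$ on the sets violated by $q$, and $h'=h$ elsewhere. Call Raise$(h',\nu)$.
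> 3. Output $\mathrm{QP}(Y)$.

> **Algorithm 2: Raise$(h',\tau)$**
>
> Read $\mathrm{Poisson}(\tau)$ fresh reports. Append each report $\mathcal C$ to $Y$ with probability $(h'(\mathcal C)-h(\mathcal C))/\tau$. Set $h=h'$.

The server stores $Y$, the step at which each member arrived, and counters. These determine all earlier directions and hence $h$. Thus LazyMem ranks reports by how often they conflict with past directions, whereas GradMA ranks them by participation.

## 5. Participation Complexity Results

Throughout, $C$ is a sufficiently large absolute constant, $\varepsilon\in(0,1)$, and $\log(1/0)=\infty$.

**Theorem 1.** *For every dictionary and population:*

1. *With probability at least $0.9$, LazyMem reads $O(d^2/\varepsilon)$ reports, stores $O(d^6\log^4(2d/\varepsilon))$ of them, and outputs an $(\varepsilon,0)$-safe direction.*
2. *For $0<\gamma\le1/2$, a cutting-plane server stores at most $J=O(d\log(1/\gamma))$ reports, reads $O(\varepsilon^{-1}J\log (10J))$, and outputs an $(\varepsilon,\gamma)$-safe direction with probability at least $0.9$.*

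Part 2 is the standard argument, included for comparison. The lower bounds use the following assumptions.

**Assumption 1** (Nondegenerate size). $M\ge\max\{d,\log_2(1/\varepsilon)\}$ and $d\ge C\log_2^C M$.

**Assumption 2** (Bounded memory). $M\le d^{-10}/\varepsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0\le\gamma\le d^{-10}$. There are a target $p$ and a dictionary with $b=O(\log(1/\varepsilon))$, consisting of homogeneous halfspaces and one polyhedral cone, with the following property. Every $M$-bit server that outputs an $(\varepsilon,\gamma)$-safe direction with probability at least $1/2$ for all populations reads*

$$T\ \ge\ \frac{d\,\min\{d,\log(1/\gamma)\}}{\varepsilon\,\log^C M}$$

*reports.*

We count $\mathbb R^d$ as the halfspace with normal $0$. The cone is the same for all the hard populations, so it may equally be viewed as a feasible region given to the server in advance. It can be removed when $\varepsilon$ is small.

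**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\gamma=0$, and let $\log(1/\varepsilon)\ge\log^C M$. Then the statement of Theorem 2 holds for a dictionary of homogeneous halfspaces alone, with the bound*

$$T\ \ge\ \frac{d\,\min\{d,\log(1/\varepsilon)\}}{\varepsilon\,\log^C M}.$$

**Corollary 1.** *Consider dictionaries with $b=O(\log(1/\varepsilon))$, and let $\tilde\Theta$ hide powers of $\log d$.*

1. *Fix $c\ge17$ and let $\varepsilon=d^{-c}$ and $\gamma\le d^{-10}$. For every $M$ with $d^7\le M\le d^{-10}/\varepsilon$, the worst-case number of reports is $\tilde\Theta\big(\frac d\varepsilon\min\{d,\log\frac1\gamma\}\big)$.*
2. *For halfspaces alone, with $\gamma=0$, $\varepsilon=2^{-d}$ and $M=d^c$ for any fixed $c\ge12$, it is $\tilde\Theta(d^2/\varepsilon)$.*

*In both cases, $O(d/\varepsilon)$ reports suffice with full memory.*

To see the idea of the lower bound, consider a secret made of about $d$ pointers, where the informative reports about each pointer can be recognized only after the previous pointer is known. If each such report has probability $\varepsilon/d$, following the chain takes about $d^2/\varepsilon$ reports. The obstacle is that a safe direction may violate about $d$ of these rare constraints and so break the chain.

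We therefore give each pointer about $d$ rare constraints, arranged so that removing $r$ of them leaves a certificate of size $\tilde O(r+1)$ for that pointer. The certificates may also use frequent constraints that each exclude a single wrong value. These are too numerous for the server to track. The certificates of all pointers have total size $\tilde O(d)$, so they can share one sparse-recovery sketch of dimension $\tilde O(d)$.

The proofs are in Appendices A and B.

## 6. Conclusions

For convex no-forgetting constraints, a memory reduction strategy can shrink the server's memory from about $d/\varepsilon$ reports to $\mathrm{poly}(d,\log(1/\varepsilon))$. In the worst case it must pay a factor of about $d$ in participation, and LazyMem pays no more.

The results concern one projection for a fixed population, and they do not charge for computation. The polynomial and logarithmic exponents are not optimized. For halfspaces alone with $\log(1/\varepsilon)\ll d$, Theorems 1 and 3 do not match, and that case remains open.

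## References

[1] K. Luo, X. Li, Y. Lan, M. Gao. GradMA: A gradient-memory-based accelerated federated learning with alleviated catastrophic forgetting. CVPR, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[4] X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[5] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.

[6] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.

[7] G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming, 2005.

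[8] M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optimization, 2008.

[9] G. Calafiore, F. Dabbene. A probabilistic analytic center cutting plane method for feasibility of uncertain LMIs. Automatica, 2007.

[10] S. Floyd. Space-bounded learning and the Vapnik–Chervonenkis dimension. COLT, 1989.

[11] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[12] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[13] S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

[14] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[15] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

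[16] R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS, 2020.

[17] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084.

[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.

[19] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.

[20] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM TODS, 2005.

[21] V. Guruswami, P. Indyk. Expander-based constructions of efficiently decodable codes. FOCS, 2001.

[22] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Mathematics, 1960.

# Appendix

## A. Proof of the Upper Bounds

Let $G$ consist of $N\sim\mathrm{Poisson}(\nu)$ independent reports, each with an independent uniform mark in $[0,\nu]$. A call to Raise appends a Poisson process of intensity $(h'-h)\mu$. This is also the conditional law, given what has been exposed, of the part of $G$ with marks in $(h,h']$. We may therefore couple the algorithm with $G$ so that $Y$ always consists of the reports whose marks are at most their levels.

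**Lemma A.1.** *LazyMem outputs $\mathrm{QP}(G)$. In each inner or outer step, no report of $G$ that is violated by the current $q$ has mark at most $h'/R$.*

*Proof.* Let $G_1$ be the reports with marks at most $\nu/R$, and let $Y_0$ be the stored set at the start of a phase. During the inner steps, $Y\subseteq Y_0\cup G_1$. Fix a basis of $Y_0\cup G_1$.

If $q\ne\mathrm{QP}(Y_0\cup G_1)$, then by (F1) $q$ violates a basis member. That member is not stored, so its level is doubled or raised to $\nu/R$. Levels start at $1/R$, so this happens to each member at most $\lceil\log_2\nu\rceil$ times before it is stored. Hence $q=\mathrm{QP}(Y_0\cup G_1)$ at the outer step.

The outer step stores every report of $G$ that $q$ violates. Unless $q=\mathrm{QP}(G)$, these include a new member of a fixed basis of $G$. So $d$ phases suffice.

For the second claim, an inner step has $h'/R\le h'/2\le h$, and $q$ satisfies all stored reports. An outer step has $h'/R=\nu/R$ on the violated sets, and $q$ satisfies $G_1$. ∎

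**Proof of Theorem 1, part 1.** The output satisfies $\|\mathrm{QP}(G)-p\|\le\|q^\star-p\|$. By (F2), its expected forgetting rate is at most $\mathbb E[d/(N+1)]\le d/\nu$. It is therefore safe with probability at least $0.95$.

The number of reports read is Poisson with mean at most $2d\nu+1$. With probability at least $0.98$, this number is at most $5d\nu$, we have $N\le2\nu$, and the initial call stores at most $100$ reports.

It remains to bound what the other $J=d(R+1)$ calls store. Condition on the unmarked reports of $G$. By (F1), each direction takes one of at most $(N+1)^d$ values. So there are at most $J(N+1)^{dJ}$ choices of a step and a sequence of directions up to that step.

Fix one choice. It determines $q$ and $h'$. Given which violated reports have marks at most $h'$, each of them independently has mark at most $h'/R$ with probability $1/R$. The probability that there are at least $L$ of the former and none of the latter is at most $e^{-L/R}$.

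Take $L=R\,(dJ\ln(N+1)+\ln(100J))$. By Lemma A.1 and a union bound, with probability at least $0.99$ every call stores fewer than $L$ reports. The total is at most $JL+100=O(d^6\log^4\nu)$. The server stops if it would exceed its budget of reports or memory. ∎

**Proof of Theorem 1, part 2.** Start with the ball of radius $2$ about $p$. It contains the ball $Q$ of radius $\gamma$ about $q^\star$. In each of $J$ steps, test the centroid $c$ of the current body on $\lceil\varepsilon^{-1}\ln(10J)\rceil$ fresh reports.

- If some report is at distance more than $\gamma$ from $c$, store one such report. Cut through $c$, keeping the $\gamma$-neighborhood of that report.
- Otherwise, record $c$ and remove $\{q:\langle q-c,c-p\rangle>0\}$. If $c=p$, stop.

Every cut through the centroid removes at least a $1/e$ fraction of the volume [22]. So after $J=O(d\log(1/\gamma))$ steps, some point of $Q$ has been removed. Only a cut of the second kind can do this, and its centroid satisfies $\|c-p\|\le\|q^\star-p\|+\gamma$.

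Output the recorded centroid nearest to $p$. With probability at least $0.9$, every recorded centroid satisfies the second safety condition. The stored reports and their step numbers determine all the bodies. ∎

## B. Proof of the Lower Bounds

Let $n=2^\ell$ be the least power of two with $n\ge2^{15}d^6M$, so that $\ell=O(\log M)$. The construction has two integer parameters, $2\le K\le d$ and $1\le k\le d$, which are chosen at the end. Put

$$s=40\ell^2k,\qquad \Gamma=1200\ell^4,\qquad \rho=\frac1{4s\ell}.$$

The secret is a uniformly random $a=(a_1,\dots,a_K)\in[n]^K$. We call $j\in[K]$ a *stage* and identify $[n]$ with $\{0,1\}^\ell$.

### B.1. Covers that survive deletions

**Lemma B.1.** *There is a list of at most $32\ell k$ subsets of $[n]$, called buckets, such that each point lies in at most $2\ell^2$ buckets and the following holds. For every $v\in[n]$ and every set $Z$ of $r\le k$ buckets, $[n]\setminus\{v\}$ is a union of at most $20\ell(r+1)$ sets, each a singleton or a bucket outside $Z$.*

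*Proof.* For each $1\le i\le\lceil\log_2(2k+2)\rceil$, draw $2\ell$ independent random functions $[n]\to[2^i]$. The buckets are their fibers. This gives both counts.

Fix $i$, and declare at most half of the values of each of its functions bad. There are at most $n^{2\cdot2^i}$ ways to do so. A given point receives only bad values with probability at most $n^{-2}$. So the probability that, for some declaration, $3\cdot2^i$ points receive only bad values is at most

$$n^{2\cdot2^i}\,n^{3\cdot2^i}\,n^{-6\cdot2^i}=n^{-2^i}.$$

These bounds sum to less than $1$. Fix functions for which none of the events occurs.

Given $v$ and $Z$, take the least $i$ with $2^i\ge2(r+1)$. Declare a value bad if its fiber contains $v$ or belongs to $Z$. Use all the other fibers at this level, and cover the remaining points other than $v$ by singletons. This takes at most $(2\ell+3)2^i\le20\ell(r+1)$ sets. ∎

### B.2. A shared sketch

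An *item* is a pair $\iota=(j,A)$, where $j$ is a stage and $A$ is an entry in the combined list of buckets and singletons. It is *true* if $a_j\in A$, and *false* otherwise. There are at most $n^2$ items, and we give them distinct $2\ell$-bit names. Within a stage, each point of $[n]$ belongs to at most $3\ell^2$ items.

Divide the stages into $\lceil K/k\rceil$ consecutive *blocks* of at most $k$ stages. Theorem 2 needs only one block. Each block has $\Gamma$ rows of $\Gamma s$ *cells*, and each item is placed in one cell of every row of its block. For a vector $z$ indexed by items and a set of items $H$, write $z(H)=\sum_{\iota\in H}z_\iota$. We regard a cell $u$ as the set of items placed in it.

**Lemma B.2.** *There is a placement with the following properties.*

1. *For every $z\ge0$ and every set $H$ of at most $s$ items,*
$$\sum_{\iota\in H}\ \sum_{u\ni\iota}\min\{z_\iota,\ z(u)-z_\iota\}\le24\ell\,\|z\|_1 .$$
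2. *For at least $99\%$ of secrets, each false item has at least $\Gamma/2$ cells containing no true item. Call these secrets good and these cells clean.*

*Proof.* Place the items independently and uniformly. The number of *collisions* of a set of $t$ items is $\Gamma t$ minus the number of cells it occupies. If $t\le2s$, each placement hits a cell already occupied by the set with probability at most $2/\Gamma$. The probability of at least $4\ell t$ collisions is therefore at most

$$\binom{\Gamma t}{4\ell t}(2/\Gamma)^{4\ell t}\le\Big(\frac e{2\ell}\Big)^{4\ell t}\le n^{-4t}.$$

There are at most $n^{2t}$ sets of size $t$. So with probability at least $1-2n^{-2}$,

$$\text{every set of } t\le2s \text{ items has at most } 4\ell t \text{ collisions.}\tag{2}$$

A block has at most $3\ell^2k\le s$ true items. For a fixed secret and false item, each of its cells is thus unclean with probability at most $1/\Gamma$, independently across rows. The secret fails to be good with probability at most $n^22^\Gamma\Gamma^{-\Gamma/2}\le n^22^{-\Gamma}$. By Markov's inequality, some placement satisfies both (2) and part 2.

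We derive part 1 from (2) by an expansion argument of the kind used in [19]. Starting from $H$, repeatedly add any item that has at least $16\ell$ cells already occupied. After $s$ additions there would be at least $16\ell s$ collisions among at most $2s$ items, contrary to (2). So the process stops at a set $H'$ with $|H'|\le2s$.

For a cell $u$ occupied by $H'$, put

$$e_u=z(u\cap H')-\max_{\iota\in u\cap H'}z_\iota,\qquad o_u=z(u\setminus H').$$

Applying (2) to $\{\iota\in H':z_\iota>\theta\}$ and integrating over $\theta>0$ gives $\sum_ue_u\le4\ell\|z\|_1$. The stopping rule gives $\sum_uo_u\le16\ell\|z\|_1$.

In cell $u$, a largest item of $H'$ contributes at most $e_u+o_u$ to the sum in part 1, and the other items contribute at most $e_u$ in total. Summing over cells proves the claim. ∎

### B.3. The hard populations

Fix this placement, and write a direction as $q=(t,y)$. The vector $y$ has $\ell$ coordinates for each stage and $2\ell+1$ coordinates for each cell. The total dimension is

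$$O\big(\ell^{11}(K+k)\big).\tag{3}$$

Our choices of $K$ and $k$ will make this at most $d$, and we pad with unused coordinates. The target is $p=(1,0)$.

For a stage $j$ and $v\in[n]$, define a vector $\phi_j(v)$ as follows. The coordinates of stage $j$ hold the bits of $v$. For each item $\iota=(j,A)$ with $v\in A$, add $\rho^j\,(1,\mathrm{name}(\iota))$ to the coordinates of each cell of $\iota$. Put

$$x^a=\Big(1,\ \sum_j\phi_j(a_j)\Big),\qquad X=\operatorname{cone}\{x^a:a\in[n]^K\}.$$

All coordinates of $x^a$ lie in $[0,1]$, so $\|x^a\|^2\le d$. Any $x=(1,y)\in X$ can be written with $y=\sum_j\mathbb E_{v\sim\pi_j}\phi_j(v)$ for some distributions $\pi_j$ on $[n]$. Given such a representation, define $z_{(j,A)}=\rho^j\pi_j(A)$.

The Hamming distance $\mathrm{Ham}$ to a fixed string is an affine function of the bits of the other string. Hence there are linear forms in $q$ whose values at these points $x$ are

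$$\chi_{\iota,u}(x)=\sum_{\iota'\in u}\big(1-\mathrm{Ham}(\iota,\iota')\big)z_{\iota'},\qquad \Delta_{j,w}(x)=\mathbb E_{v\sim\pi_j}\mathrm{Ham}(v,w).$$

The dictionary consists of the following sets, each with a *rate*.

| Type | Constraint | Indices | Rate |
|---|---|---|---|
| heavy | $\chi_{\iota,u}\le0$ | singleton item $\iota$, cell $u\ni\iota$ | $1$ |
| light | $\chi_{\iota,u}\le\rho^j\Delta_{j-1,w}$ | bucket item $\iota$ of stage $j$, cell $u\ni\iota$, *premise* $w\in[n]$ | $1/k$ |
| cone | $q\in X$ | | $1$ |

At stage $1$ there is a single premise $a_0$, and $\Delta_{0,a_0}=0$. By Assumptions 1 and 2, the rates sum to at most $40Kn\ell\Gamma\le1/(8\varepsilon)$. Add the trivial report $\mathbb R^d$ with the rate that brings the total to $1/(2\varepsilon)$. Since all rates are at least $1/d$, we have $b=O(\log(1/\varepsilon))$.

For $0\le j\le K$, let $\mathcal A_j$ consist of:

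- the heavy constraints of the item $(j,\{a_j\})$, if $j\ge1$;
- the light constraints with premise $a_j$ of the true bucket items of stage $j+1$, if $j<K$.

The population $\mu_a$ is obtained by deleting $\mathcal A_0,\dots,\mathcal A_K$ and normalizing the remaining rates.

The point $x^a$ satisfies every remaining constraint. For a false item, $\chi_{\iota,u}(x^a)\le0$. For a true bucket item of stage $j$ and a premise $w\ne a_{j-1}$, we have $\chi_{\iota,u}(x^a)\le\rho^j\le\rho^j\Delta_{j-1,w}(x^a)$.

The remaining rates sum to between $1/(4\varepsilon)$ and $1/(2\varepsilon)$. Thus each constraint of rate $1$ has probability at least $2\varepsilon$, and so does any set of $k$ light constraints.

The next lemma shows that violating $k$ light constraints gives essentially no freedom.

**Lemma B.3.** *Let $a$ be good and let $x=(1,y)\in X$. Suppose that $x$ satisfies, up to an additive $\eta\ge0$, all heavy constraints of $\mu_a$ and all but at most $k$ of its light constraints. If $K\le k$ or $\eta=0$, then*

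$$1-\pi_K(a_K)\le2s\eta\,\rho^{-K}.$$

*Proof.* Consider the first block. Summing over its stages, put

$$U=\sum_j\rho^j\big(1-\pi_j(a_j)\big).$$

Let $\bar z$ be the restriction of $z$ to the false items of the block. Then $\|\bar z\|_1\le3\ell^2U$.

Let $Z_j$ be the set of buckets $A\not\ni a_j$ for which some constraint of $(j,A)$ with premise $a_{j-1}$ is violated by more than $\eta$. We have $\sum_j|Z_j|\le k$. Apply Lemma B.1 to $a_j$ and $Z_j$ at each stage, and let $H$ be the set of items in the resulting covers. These items are false, and

$$|H|\le40\ell k\le s,\qquad z(H)\ge U.$$

The right side of a light constraint with the true premise is at most $\rho^j\ell\,(1-\pi_{j-1}(a_{j-1}))\le\rho\ell U$, and is $0$ at stage $1$. So for every $\iota\in H$ and $u\ni\iota$,

$$\chi_{\iota,u}(x)\le\sigma,\qquad\text{where }\ \sigma=\rho\ell U+\eta.$$

If $u$ is clean, this gives $z_\iota\le2\ell(\bar z(u)-z_\iota)+\sigma$, and hence

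$$z_\iota\le2\ell\min\{z_\iota,\ \bar z(u)-z_\iota\}+\sigma .$$

Average this over $\Gamma/2$ clean cells of $\iota$, sum over $\iota\in H$, and apply Lemma B.2 to $\bar z$:

$$U\le z(H)\le\frac2\Gamma\cdot2\ell\cdot24\ell\cdot3\ell^2U+s\sigma\le\frac U4+\frac U4+s\eta .$$

Thus $U\le2s\eta$, which proves the lemma when $K\le k$.

If $\eta=0$, then $\pi_j(a_j)=1$ throughout the first block. The true premise of the first stage of the next block then has $\Delta=0$. The same argument therefore applies to each block in turn. ∎

### B.4. The server cannot find the last pointer

**Lemma B.4.** *A device with at most $2^{M'}$ states processes the arrivals of $n$ independent homogeneous marked Poisson processes during a time interval, together with a fixed list of other arrivals. Its initial state is independent of these processes, and each process has at most $k$ arrivals in expectation. Let $P$ be the law of the final state, and let $P_v$ be its law when process $v$ is suppressed. Then*

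$$\frac1n\sum_{v=1}^n\mathrm{TV}(P,P_v)\le4k\sqrt{M'/n}.$$

*Proof.* Divide the interval into $2k$ equal windows. Consider one window of the unmodified process. Let $W$ be the state at its end, and let $E_v$ be the event that process $v$ has no arrival in it. The events $E_v$ are independent and have probability at least $1/2$. Conditioning on $E_v$ is the same as suppressing $v$ in this window.

For suitable functions $\varphi_v$ with values in $\{0,1\}$,

$$\sum_v\Pr(E_v)\,\mathrm{TV}\big(\mathcal L(W\mid E_v),\mathcal L(W)\big)=\mathbb E\sum_v\varphi_v(W)\big(\mathbf 1_{E_v}-\Pr(E_v)\big).$$

If $W$ is replaced by any fixed state, the last sum is centered and subgaussian with variance proxy $n/4$, by Hoeffding's lemma. The expected maximum over all states is at most $\sqrt{nM'}$. So suppression in this one window changes the law of $W$ by at most $2\sqrt{M'/n}$ on average over $v$.

Now interpolate between $P_v$ and $P$ by suppressing $v$ from window $i$ onward. Two consecutive processes in this sequence are both unmodified before window $i$, and they have the same transitions after it. Their distance is thus at most the one-window distance. Summing over the windows proves the lemma. ∎

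**Lemma B.5.** *For an absolute constant $c_0>0$, an $M$-bit server that reads $T\le c_0Kk/(\varepsilon\ell^6)$ reports from $\mu_a$ guesses $a_K$ with probability at most $1/8$.*

*Proof.* Let each constraint arrive as an independent Poisson process at its rate. With $\mathcal A_0,\dots,\mathcal A_K$ suppressed, successive arrivals are independent draws from $\mu_a$. Give the server a report counter and freeze it after $T$ reports. By Assumption 1, it now has at most $M'=4M$ bits.

Run for $K-1$ *epochs* of length $k/(4\ell^2\Gamma)$. In one epoch, $\mathcal A_j$ would produce at most $k$ arrivals in expectation, and its light part at most $1/2$. For small $c_0$, the trivial reports alone have expected total number at least $10T$. So the server finishes with probability at least $0.99$.

We compare this process with a reference process that suppresses only $\mathcal A_0,\dots,\mathcal A_{e-1}$ in epoch $e$. Since $\mathcal A_j$ depends only on $(a_j,a_{j+1})$, the reference process is independent of $a_K$.

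Pass from the real process to the reference process as follows. For $e=1,\dots,K-1$ in order, and for $i=e,\dots,K$ in order, restore $\mathcal A_i$ in epoch $e$.

To bound the effect of step $(e,i)$, fix all pointers except $a_i$. The earlier epochs now depend only on $a_1,\dots,a_{e-1}$. As $a_i=v$ varies, the sets $\mathcal A_i=\mathcal A_i(v)$ are disjoint. There are two cases.

*Case $i>e$.* The set $\mathcal A_{i-1}$ has already been restored, so up to the end of epoch $e$ nothing else depends on $v$. By Lemma B.4, the step changes the law of the state at the end of that epoch by at most $8k\sqrt{M/n}$ on average over $v$.

*Case $i=e$.* The only other dependence on $v$ is through the suppressed light part of $\mathcal A_{e-1}$. Let $\xi$ record all arrivals of light constraints of stage $e$ during this epoch. These constraints belong to none of the sets $\mathcal A_e(v)$, so Lemma B.4 applies for each fixed $\xi$.

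For every $v$, the law of $\xi$ is the unsuppressed law conditioned on an event of probability at least $1/2$. It therefore has density at most $2$ with respect to one law that does not depend on $v$. The average change is at most $16k\sqrt{M/n}$.

In both cases, the later epochs have the same transitions given $a$. So the same bounds hold for the joint law of $a$ and the final state. There are at most $K^2$ steps, and their total effect is at most

$$16K^2k\sqrt{M/n}\le16d^3\sqrt{M/n}<0.1 .$$

The success probability is thus at most $1/n+0.1+0.01\le1/8$. ∎

### B.5. Completing the proofs

**Proof of Theorem 2.** For a large absolute constant $C_1$, take

$$k=\Big\lfloor\frac d{C_1\ell^{11}}\Big\rfloor,\qquad K=\min\Big\{k,\ \Big\lfloor\frac{\log(1/\gamma)}{5\log d}\Big\rfloor\Big\}.$$

Then $2\le K\le k$ and $\gamma\le d^{-5K}$, and the dimension (3) is at most $d$.

Let $a$ be good and let $q$ be $(\varepsilon,\gamma)$-safe for $\mu_a$. Then $q$ is within distance $\gamma$ of $X$, of every heavy constraint of $\mu_a$, and of all but at most $k$ of its light constraints.

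The ray through $x^a$ is feasible, so $\|q^\star-p\|\le\sqrt{1-1/d}\le1-1/(2d)$. The projection $q'=(t',y')$ of $q$ onto $X$ therefore has

$$t'\ge1-\|q'-p\|\ge\frac1{2d}-2\gamma\ge\frac1{4d}.$$

The linear forms defining the constraints have norm $O(\ell)\le d$. Hence $x=q'/t'$ satisfies the hypotheses of Lemma B.3 with $\eta=8d^2\gamma$. Since $s,\ell\le d$,

$$1-\pi_K(a_K)\le16d^3(4d^2)^Kd^{-5K}<\tfrac12 .$$

Rounding the stage-$K$ coordinates of $x$ thus recovers $a_K$.

A server that is safe with probability at least $1/2$ therefore guesses $a_K$ with probability at least $0.49$. By Lemma B.5,

$$T>\frac{c_0Kk}{\varepsilon\ell^6}=\Omega\Big(\frac{d\,\min\{d,\log(1/\gamma)\}}{\varepsilon\,\ell^{28}}\Big).\qquad∎$$

**Proof of Theorem 3.** Take

$$K=\Big\lfloor\frac d{C_1\ell^{11}}\Big\rfloor,\qquad k=\min\Big\{K,\ \Big\lfloor\frac{\log(1/\varepsilon)}{C_1\ell^{12}}\Big\rfloor\Big\}.$$

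The section of $X$ at $t=1$ is a product of one polytope for each block. Each factor lies in dimension $D=O(\ell^{11}k)$ and is a Minkowski sum of at most $k$ polytopes with at most $n$ vertices each.

Every edge of such a sum is parallel to an edge of a summand, so there are at most $kn^2$ edge directions. The direction space of a facet is spanned by edges, and at most two facets share a direction space. The factor is therefore described by at most $2(kn^2)^D+2D$ inequalities.

After homogenizing, $X$ is an intersection of at most $d\cdot\exp(O(\ell^{12}k))\le1/(8\varepsilon)$ homogeneous halfspaces. Replace the report $X$ by these halfspaces, each at rate $1$, and adjust the trivial rate to keep the total at $1/(2\varepsilon)$. The trivial rate is still at least $1/(4\varepsilon)$, so the probability bounds of Section B.3 and Lemma B.5 are unchanged.

An $(\varepsilon,0)$-safe direction now lies in $X$, and it has $t>0$ as before. For a good secret, Lemma B.3 with $\eta=0$ shows that it determines $a_K$. Lemma B.5 gives

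$$T>\frac{c_0Kk}{\varepsilon\ell^6}=\Omega\Big(\frac{d\,\min\{d,\log(1/\varepsilon)\}}{\varepsilon\,\ell^{29}}\Big).\qquad∎$$
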